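# Beyond the Sandwich Lower Bound in Fairness-Aware Rumor Mitigation with a Slower Truth Campaign

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fairness-aware temporal rumor mitigation (FAIR-TLRM) has a non-submodular objective, because some users are rescued only by several truth seeds acting together. The known $(1-1/e-\epsilon)$ guarantee concerns submodular bounding functions, and the lower one ignores these users. We prove guarantees that count them. We assume that activation windows are zero and that the truth is never faster than the rumor on an edge. Our running times are polynomial when every group has inverse-polynomial exposure to the rumor. With the original $b$ seeds, on any network, we obtain the $1-1/e$ guarantee for the lower bounding function plus an explicit term for jointly rescued users, with a companion fairness guarantee in expectation. The constant in the exponent of the new term is optimal to within 5%, unless NP ⊆ BPP. On weighted-cascade networks, $O(b\log n)$ seeds match both the optimal save ratio and the optimal maximin fairness up to any fixed additive error, for any number of groups. This logarithmic factor is necessary unless NP ⊆ BPP, even for one group.**

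***Index Terms*—Rumor Mitigation, Fairness, Non-Submodular Optimization**

## I. Introduction

A platform can answer a rumor by recruiting users to spread a correction. Fu, Chang, Ke and Chen [1] ask for $b$ such seeds that prevent the most engagement loss while treating all groups fairly. They use the TCIC diffusion model [2], in which the correction is slower than the rumor and the loss reduction $R$ is not submodular.

Their main result [1, Thm. 3] states a $(1-1/e-\epsilon)$-approximation for submodular lower and upper bounds on $R$. The sandwich method [3] transfers this to $R$ at the cost of a data-dependent factor. The lower bound credits a user only if one seed rescues her alone. The upper bound yields a certificate whose value depends on the solution found.

**Example.** Suppose that each user at risk can receive the rumor along two routes, and that no seed other than the user herself closes both. Suppose also that some $b$ seeds rescue everybody. The lower bounding function credits at most $b$ users, however many are at risk. Our algorithm, also with $b$ seeds, prevents at least 39% of the loss when $b$ is large.

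**Challenges and Our Contributions.** In a fixed possible world, rescuing a user is a conjunction of covering conditions, which we call *clauses*. The lower bounding function is exact for users with one clause. There are two obstacles to going further. A user may have exponentially many clauses, which are not given explicitly. Also, a fixed number of random seeds can hit different clauses in a negatively correlated way. We learn the clauses from failed simulations, and we bound the cost of the negative correlation by a coupling.

**Contributions and Roadmap.** Throughout, activation windows are zero and truth delays are at least rumor delays, as in the default setting of [1]. Running times depend polynomially on the inverse exposure rate of the groups (§III).

- We describe the clauses and define lower bounds $\underline R^1\le\underline R^2\le\dots$ that increase to $R$. The first is already at least the lower bound of [1] (§IV).
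- Our main result, Theorem 2, uses $b$ seeds on any network. At each level $q$ it guarantees $1-1/e$ times the sum of $\underline R^1$ and an explicit nonnegative share of $\underline R^q-\underline R^1$, up to an arbitrarily small error. Its fairness guarantee holds in expectation (§V).
- Without a fairness constraint, this gives ratio $0.3e^{-1/\sigma}$ for $R$ itself on weighted-cascade networks. Here the optimum saves a share $\sigma$ of the total weight, and $b\ge4/\sigma$ (§V).
- With more seeds, a single set is nearly optimal for $R$ and for maximin fairness at once. On weighted-cascade networks with inverse-polynomial exposure and fixed accuracy, the budget factor is $O(\log n)$ (§VI). This order is optimal unless NP ⊆ BPP (§IV).

## II. Related Work

**Influence Maximization.** Kempe et al. [4] introduced the submodular framework and the weighted-cascade model. Maximin objectives over many groups are inapproximable within the budget [5]. For $c$ submodular objectives, Spaeh and Miyauchi [6] obtain $1-1/e-\epsilon$ when $b=\Omega(\epsilon^{-3}c\log c)$. Wang et al. [7] combine utility with a maximin constraint, and Becker et al. [8] obtain fairness in expectation by randomizing the seeds. These guarantees rely on submodularity, so they correspond to our level $q=1$.

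**Rumor Mitigation.** Truth campaigns go back to Budak et al. [9], and Fang et al. [10] study fair influence blocking. The guarantees we know for TCIC are the sandwich bounds of [1], [2]. Simpson et al. [2] also note that the submodularity ratio can be zero. Sandwich bounds are used for node blocking as well [11].

The closest precedent for §VI is due to Babay et al. [12]. For edge deletion, they obtain a $(1+\epsilon)$-approximation of the remaining spread with budget factor $O(\epsilon^{-1}\log n)$, provided the expected number of paths is polynomial. The idea of paying the logarithm of a path count comes from their work. Their linear program is separated by shortest paths. That method does not carry over directly, since one truth seed can act on a rumor path at many places.

**Techniques.** We extend the standard linear program for maximum coverage [13]. Learning a monotone formula from counterexamples, and finding counterexamples by sampling, follow Angluin [14]. The reweighting in §VI follows Clarkson [15] and Brönnimann and Goodrich [16]. Path-blocking arguments like that of Lemma 1 are familiar in competing first-passage percolation; see, for example, [17].

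## III. Preliminaries

### A. The TCIC Model

Let $G=(V,E,p)$ be a directed graph with $n$ nodes and rumor seeds $S_F$. Truth seeds are chosen from $U=V\setminus S_F$. A *possible world* $X$ consists of three independent parts.

1. Each edge $e$ is live independently with probability $p_e$.
2. Each edge has integer delays $1\le d_e^F\le d_e^T$, drawn from an efficiently samplable distribution. The standard case is $d_e^F=1$ with $d_e^T$ geometric.
3. Each node ranks its incoming edges uniformly at random.

Seeds are active at time 0. An active node sends its campaign along each live outgoing edge, with that campaign's delay. The *key* of a message is the pair (arrival time, rank of its edge), ordered lexicographically. A non-seed node permanently adopts the message with the least key. This is TCIC with zero activation windows and proportional tie-breaking. A set $S\subseteq U$ *protects* $v$ in $X$ if $v$ does not adopt the rumor when $S$ is seeded.

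In a *weighted-cascade* network, $p_{uv}=1/\mathrm{indeg}(v)$. This is the model used in the experiments of [1]. Our positive results for it use only $\sum_up_{uv}\le1$.

### B. Problem Definition

Nodes have weights $w(v)\ge0$. Rumor seeds cannot be rescued and have weight 0. The family $\mathcal C$ partitions $V$ into $c$ groups.

For $C\in\mathcal C\cup\{V\}$, let $W_C$ be the weight of $C$, and let $L_C(S)$ be the expected weight of its unprotected nodes. Put $L_C=L_C(\emptyset)$ and $R_C(S)=L_C-L_C(S)$. We omit the subscript $V$. For a budget $b\ge1$, the maximin fairness is
$$opt=\max_{|O|\le b}\ \min_{C\in\mathcal C}R_C(O)/L_C .$$

**Problem 1 (FAIR-TLRM [1]).** Maximize $R(S)$ subject to $|S|\le b$ and $R_C(S)\ge\alpha\cdot opt\cdot L_C$ for all $C\in\mathcal C$.

We assume a known *exposure bound* $\mu>0$ with $L_C\ge\mu W_C>0$ for all $C$. It plays the role of the lower bound $LB$ in the sample size of [1].

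## IV. Problem Characteristics

**Monotonicity and Clauses.** A *route* to $v$ is a simple live path $P=(v_0,\dots,v_\ell=v)$ whose only node in $S_F$ is $v_0$. For $i\ge1$, its *rumor key* at $v_i$ consists of its total $d^F$-delay up to $v_i$ and the rank of its edge into $v_i$. The *truth key* of a live path at its endpoint is defined in the same way with $d^T$.

A node $u\in U$ *intercepts* $P$ if $u$ lies on $P$, or if some live path from $u$ to some $v_i$, $i\ge1$, has a truth key strictly below the rumor key of $P$ at $v_i$.

**Lemma 1.** *A set $S$ protects $v$ if and only if every route to $v$ is intercepted by a member of $S$.*

*Proof.* Suppose that $v$ adopts the rumor, and let $P$ be the route along which it arrives. No node of $P$ is in $S$. Let $Q$ be a live path from $S$ to some $v_i$, $i\ge1$. Both campaigns cross an edge $e$ within time $d_e^T$. By induction, each node of $Q$ is therefore active by its truth time along $Q$. So $v_i$ receives a message whose key is at most the truth key of $Q$. Since $v_i$ adopted the message on $P$, the truth key of $Q$ is not below the rumor key of $P$. Hence $P$ is not intercepted.

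Conversely, let $P$ be a route that is not intercepted. We show by induction that $v_i$ adopts the rumor by its rumor time along $P$. This holds for $v_0$. If it holds for $v_{i-1}$, then $v_i$ receives a rumor message whose key is at most the rumor key of $P$. If $v_i$ adopted the truth, that message would have a strictly smaller key. Tracing it back to its seed would give an intercepting member of $S$. □

In particular, protection is monotone in $S$. Let $N_P$ be the set of nodes that intercept $P$. The *clauses* of $(X,v)$ are the distinct inclusion-minimal sets among the $N_P$, and $K(X,v)$ is their number. Thus $S$ protects $v$ exactly when it meets every clause. Also, $K\ge1$ exactly when $v$ is infected without intervention.

**Lemma 2.** *(i) If $S$ does not protect $v$ in $X$, a clause disjoint from $S$ can be found with $n$ simulations. (ii) On weighted-cascade networks, $\mathbb E K(X,v)\le1$.*

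*Proof.* (i) Scan $U$, adding each node to $S$ if $v$ remains unprotected. By monotonicity, the result is a maximal non-protecting set. Its complement is a clause.

(ii) Walk backwards from $v$, moving from $v'$ to $u$ with probability $p_{uv'}$. Stop with the remaining probability, or on reaching $S_F$. A simple path from $S_F$ to $v$ with no other node in $S_F$ is live with the same probability as the walk traces it. These events for the walk are disjoint, so the expected number of routes is at most 1. □

**A Hierarchy of Lower Bounds.** For $q\ge1$, let $\underline R_C^q(S)$ be the expected weight of the nodes $v\in C$ with $K(X,v)\ge1$ such that

- some single member of $S$ protects $v$, or
- $S$ protects $v$ and $K(X,v)\le q$.

Then $\underline R^1\le\underline R^2\le\dots$, and $\underline R^q=R$ for large $q$. The function $\underline R^1$ is the single-seed bound of [2], applied to our reward. It is at least the bound of [1, Lemma 1], which takes the maximum over seeds outside the expectation. For $q\ge2$, $\underline R^q$ need not be submodular.

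We measure the surplus of clauses by
$$\Delta_C^q=\sum_{v\in C}w(v)\,\mathbb E\big(\min\{K(X,v),q\}-1\big)_+ .$$
Always $\Delta_C^q\le(q-1)L_C$. On weighted-cascade networks, Lemma 2 gives
$$L_C+\Delta_C^\infty\le W_C. \tag{1}$$

**Hardness.** The following two results limit what any algorithm can achieve.

**Proposition 1.** *Fix $q\ge1$ and $\eta>0$. On networks in which all nodes of positive weight have $K\le q$, it is NP-hard to distinguish $\max_{|O|\le b}R(O)=L$ from $\max_{|O|\le b}R(O)\le((1-1/e)^q+\eta)L$.*

*Proof.* Feige [18] proved that, for every $\eta'>0$, it is NP-hard to distinguish set systems that are covered by $b$ sets from those in which any $b$ sets cover at most a $1-1/e+\eta'$ fraction of the elements.

Create a rumor seed, one node per set, and $r$ copies of the following gadget. Each element has a node, joined to the rumor seed by a private two-edge path. This node also receives an edge from every set that contains the element. Each $q$-tuple of elements has a target node, which receives edges from the nodes of its elements.

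Targets have weight 1 and all other nodes have weight 0. All edges are live. All delays are 1, except that $d^T=3$ on edges into targets.

A target has at most $q$ routes. In a copy that contains no seed, a target is protected exactly when the seeded sets cover all its elements. At most $b$ copies contain seeds. The optimum is therefore $L$ in the first case and at most $((1-1/e+\eta')^q+b/r)L$ in the second. Take $\eta'$ small and $r=\lceil2b/\eta\rceil$. □

**Theorem 1.** *Let $d^F=1$, and let the truth delays be independent geometric variables with any fixed parameter $m\in(0,1)$. There is $\gamma>0$ such that, on weighted-cascade networks with one group and $L\ge W/n$, it is NP-hard to distinguish the following cases:*

- *some $b$ seeds achieve $R\ge(1-n^{-\gamma})L$;*
- *every set of at most $\gamma b\ln n$ seeds has $R\le n^{-\gamma}L$.*

The proof is in the Appendix. Since $R$ can be estimated by sampling on these instances, no constant ratio holds on all weighted-cascade networks within the budget, unless NP ⊆ BPP.

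## V. FAIR-TLRM Within the Budget

Put $a=(\ln2)^2<0.481$. For $r,\Delta\ge0$, let $r'=r-\Delta/b$ and define
$$\psi(r,\Delta)=\begin{cases}r'\exp(-a\Delta/r')&\text{if }r'>0,\\0&\text{otherwise.}\end{cases}$$
Differentiating in $t$ shows that
$$\psi(r,\Delta)=\sup_{t\ge0}\,(A_tr-B_t\Delta),\qquad A_t=(1+t)e^{-t},\quad B_t=e^{-t}\Big(a+\frac{1+t}b\Big). \tag{2}$$
Here $0<A_t\le1$ and $B_t>0$. So $\psi$ is nondecreasing in $r$, is nonincreasing in $\Delta$, and satisfies
$$r_0+\psi(r,\Delta)\ge\psi(r_0+r,\Delta)\qquad(r_0\ge0). \tag{3}$$

### A. Sampling

Given an accuracy $\xi\in(0,1]$, put $\zeta=1/\lceil12/\xi\rceil$. Draw $M$ independent worlds. A hat denotes the average over these worlds in place of the expectation.

**Lemma 3.** *Let $M=\lceil3\zeta^{-2}\mu^{-1}\ln(4(c+1)2^n/\delta')\rceil$. With probability at least $1-\delta'$, the sample averages of $L_C(S)$ and $\underline R^q_C(S)$ are within $\zeta L_C$ of their means, for all $S$ and all $C\in\mathcal C\cup\{V\}$.*

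*Proof.* Each quantity is an average of independent variables in $[0,W_C]$ with mean at most $L_C$. By the Chernoff bound, it fails with probability at most $2\exp(-\zeta^2ML_C/(3W_C))$. Take a union bound. □

Call such a sample *accurate*. A *pair* $j=(X,v)$ consists of a sampled world and a node with $K_j:=K(X,v)\ge1$. Its weight is $\omega_j=w(v)/M$, and we write $j\in C$ if $v\in C$. Let $D_j$ be the set of nodes that protect $j$ alone. It can be computed with $n$ simulations.

### B. The Relaxation and Its Rounding

For each pair we keep a nonempty list $\mathcal N_j$ of its clauses. The pair is *active* if $|\mathcal N_j|\le q$. Put $k_j=\min\{|\mathcal N_j|,q\}-1$.

For a fairness level $\tau$ and a parameter $s\in[0,1]$, the program $\mathrm{LP}(s)$ has nonnegative variables $x_u$ ($u\in U$), $y_j$ and $z_j$:
$$\begin{aligned}
\max\quad&\textstyle\sum_j\omega_j(y_j+sz_j)\\
\text{s.t.}\quad&x(U)=b,\qquad y_j\le x(D_j),\qquad y_j+z_j\le1,\\
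&z_j\le x(N\setminus D_j)\ \ (N\in\mathcal N_j),\qquad z_j=0\ \ (j\text{ inactive}),\\
&\textstyle\sum_{j\in C}\omega_j(y_j+z_j)\ge(\tau-2\zeta)\hat L_C\ \ (C\in\mathcal C).
\end{aligned}$$
The variable $y_j$ represents rescue by one seed, and $z_j$ represents joint rescue. The *score* of pair $j$ is $f_j=y_j+\psi(z_j,k_j)$.

To *round* $x$, take the set $S$ of $b$ independent draws from $x/b$. We say that $S$ is *predicted* to protect $j$ if it meets $D_j$, or if $j$ is active and $S$ meets all listed clauses.

**Lemma 4.** *Make $b$ independent draws from a distribution $\pi$. Let $\mathcal E$ be the event that $i<b$ given sets are all hit. For every set $N$,*
$$\Pr[\mathcal E\text{ and }N\text{ is missed}]\le(1-\pi(N))^{b-i}\Pr[\mathcal E].$$

*Proof.* We may assume that $p=\pi(N)\in(0,1)$. Draw $b$ points from $\pi$ conditioned on the complement of $N$. Replace each independently, with probability $p$, by a draw from $\pi$ conditioned on $N$. The resulting points are independent with law $\pi$.

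If the original points satisfy $\mathcal E$, at most $i$ of them already do so. These points all survive with probability at least $(1-p)^i$. Thus $\Pr[\mathcal E]\ge(1-p)^i\Pr[\mathcal E\mid N\text{ is missed}]$. Multiply by $(1-p)^{b-i}$. □

**Lemma 5.** *The rounding of a feasible solution is predicted to protect $j$ with probability at least $(1-1/e)f_j$.*

*Proof.* Drop the subscript $j$. The set $D$ is missed with probability at most $e^{-y}$. Since $1-e^{-y}\ge(1-1/e)y$ on $[0,1]$, the claim holds if $\psi(z,k)=0$. It also holds if $D$ is hit with certainty, because $f\le1$.

Otherwise $z'=z-k/b>0$. The pair is then active and has $k+1\le b$ listed clauses. Condition on missing $D$. The draws remain independent, and each hits a given listed clause with probability at least $z/b$. Applying Lemma 4 to the clauses in turn, all are hit with probability at least
$$\prod_{i=0}^{k}\big(1-e^{-z(1-i/b)}\big)\ge(1-e^{-z})\,\theta,\qquad\theta=(1-e^{-z'})^k .$$
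Here we used $z(1-i/b)\ge z'$, which follows from $z\le1$. The probability in the lemma is therefore at least
$$1-e^{-y}\big(1-(1-e^{-z})\theta\big)=\theta(1-e^{-y-z})+(1-\theta)(1-e^{-y})\ge(1-1/e)(y+\theta z).$$

It remains to bound $\theta$. The derivative of $\ln t\,\ln(1-t)$ has the sign of $(1-t)\ln(1-t)-t\ln t$. The latter function is concave on $[0,1/2]$ and vanishes at both ends, so it is nonnegative there. By symmetry, $\ln t\,\ln(1-t)\le a$ on $(0,1)$. Taking $t=e^{-z'}$ gives $\theta\ge e^{-ak/z'}$. Hence $\theta z\ge\psi(z,k)$. □

### C. The Algorithm

**Algorithm 1** Clause-LP

1. Draw the sample of Lemma 3 with $\delta'=\zeta\mu$. Compute all $D_j$, and start each list with one clause.
2. Solve $\mathrm{LP}(s)$ for $s=0,\zeta,2\zeta,\dots,1$. If the constraints are infeasible, return $\emptyset$. Otherwise keep the solution with the largest $\sum_j\omega_jf_j$.
3. Round this solution independently $\lceil\zeta^{-1}\ln((Mnq+1)/(\zeta\mu))\rceil$ times. If some rounded set $S$ is predicted to protect a pair $j$ but does not protect it, add to $\mathcal N_j$ a clause disjoint from $S$ and go to Step 2.
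4. Return a fresh rounding of the solution.

**Theorem 2 (Main theorem).** *Let $q\ge1$, $\tau\in[0,1]$ and $\xi\in(0,1]$. On any network in the model of §III, Algorithm 1 runs in time $\mathrm{poly}(n,q,1/\xi,1/\mu)$ and returns a set $S$ with $|S|\le b$. For every $O$ with $|O|\le b$ and $\underline R_C^q(O)\ge\tau L_C$ for all $C\in\mathcal C$,*
$$\mathbb E R(S)\ge(1-1/e)\Big[\underline R^1(O)+\psi\big(\underline R^q(O)-\underline R^1(O),\,\Delta^q\big)\Big]-\xi L, \tag{4}$$
$$\mathbb E R_C(S)\ge(1-1/e)\,\psi(\tau L_C,\Delta_C^q)-\xi L_C\qquad(C\in\mathcal C). \tag{5}$$

*Proof.* **Termination.** Consider a false prediction in Step 3. By monotonicity, $S$ misses $D_j$. So $j$ is active and $S$ meets every listed clause. The clause supplied by Lemma 2 is therefore new. A pair receives at most $q$ new clauses, so there are at most $Mnq+1$ rounds.

**The good event.** Call a round *unreliable* if its rounding makes some false prediction with probability more than $\zeta$. Such a round passes Step 3 with probability at most $\zeta\mu/(Mnq+1)$. Let $\mathcal G$ be the event that the sample is accurate and no unreliable round passes. Then $\Pr[\mathcal G]\ge1-2\zeta\mu$.

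**A feasible solution.** Assume $\mathcal G$. Let $x$ be the indicator of $O$, with any unused budget placed arbitrarily. Set $y_j=1$ if $O$ meets $D_j$. Set $z_j=1$ if $O$ misses $D_j$, protects $j$, and $K_j\le q$; such a pair is always active. Set the other variables to 0.

The left side of the constraint for $C$ is the sample average of $\underline R_C^q(O)$. It is at least $(\tau-\zeta)_+L_C\ge(\tau-2\zeta)\hat L_C$. So this solution is feasible in every round.

**The scores.** Fix $t\ge0$ and put $r=\underline R^q(O)-\underline R^1(O)$. By (2), every feasible solution satisfies
$$f_j\ge y_j+A_tz_j-B_tk_j .$$
Also $\sum_{j\in C}\omega_jk_j\le\hat\Delta_C^q$, because the lists contain only true clauses.

Choose the grid point $s\in(A_t-\zeta,A_t]$, and compare the optimum of $\mathrm{LP}(s)$ with the solution built from $O$. Since Step 2 keeps the largest total score, the final solution satisfies
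$$\sum_j\omega_jf_j\ge\hat{\underline R}{}^1(O)+A_t\hat r-B_t\hat\Delta^q-\zeta\hat L. \tag{6}$$
Since $A_t\le1$, its group constraints give
$$\sum_{j\in C}\omega_jf_j\ge A_t(\tau-2\zeta)\hat L_C-B_t\hat\Delta_C^q. \tag{7}$$

**From scores to loss reduction.** Let $Z$ be the right side of (6), with $C=V$, or the right side of (7). It is defined on every sample, and $Z\le W_C$.

Condition on a history up to Step 4 that lies in $\mathcal G$. By Lemma 5 and the reliability of the last round, the expectation of $\hat R_C(S)$ is at least $(1-1/e)Z-\zeta\hat L_C$. Accuracy gives $\hat L_C\le2L_C$ and $R_C(S)\ge\hat R_C(S)-2\zeta L_C$.

Outside $\mathcal G$ we use $R_C(S)\ge0$, together with $\mathbb E[Z\mathbf 1_{\mathcal G^c}]\le2\zeta\mu W_C\le2\zeta L_C$. Altogether,
$$\mathbb ER_C(S)\ge(1-1/e)\,\mathbb EZ-6\zeta L_C .$$
Sample averages are unbiased. So $\mathbb EZ=\underline R^1(O)+A_tr-B_t\Delta^q-\zeta L$ in case (6), and $\mathbb EZ\ge A_t\tau L_C-B_t\Delta^q_C-2\zeta L_C$ in case (7). The algorithm does not depend on $t$. Take the supremum over $t$, and use (2) and $8\zeta\le\xi$. □

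For $q=1$ we have $\Delta_C^1=0$, and Theorem 2 gives the factor $1-1/e$ for the lower bounding function. Higher levels add the second term of (4).

The fairness bound (5) holds in expectation, for a randomized policy. This cannot be avoided within the budget when the number of groups is unrestricted. Indeed, deciding whether $opt>0$ encodes set cover, with one group per element [5].

Without the fairness constraint, we also get the form of guarantee used in [1, Thm. 3].

**Corollary 1.** *Let $\Lambda$ be the maximum of the bracket in (4) over all $|O|\le b$. In time $\mathrm{poly}(n,q,1/\epsilon,1/\mu,\log(1/\delta))$, one can find at most $b$ seeds with $R(S)\ge(1-1/e-\epsilon)\Lambda$ with probability at least $1-\delta$.*

*Proof.* A node protects itself, so $\Lambda\ge L/n$. Use $\tau=0$ and $\xi=\epsilon/(3n)$. Since $0\le R\le L$, one run achieves $(1-1/e)\Lambda-2\xi L$ with probability at least $\xi$. Make $\lceil\xi^{-1}\ln(2/\delta)\rceil$ runs, and select the best on a fresh sample from Lemma 3 with $\delta'=\delta/2$. The selection loses at most $4\zeta L\le\xi L$. □

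The certificate from the upper bounding function can be kept as well, by returning the better of this set and the sandwich solution.

**Corollary 2.** *On a weighted-cascade network, let $R^*=\max_{|O|\le b}R(O)=\sigma W$, and suppose that $b\ge4/\sigma$. With $q=b$ and $\epsilon=0.03$, Corollary 1 gives $R(S)\ge0.3\,e^{-1/\sigma}R^*$.*

*Proof.* By (1), the nodes with $K>b$ have expected weight at most $W/b$, and $\Delta^b\le W$. By (3),
$$\Lambda\ge\psi(R^*-W/b,\,W)\ge(R^*/2)\,e^{-2a/\sigma}.$$
Finally, $2a<1$ and $1-1/e-0.03>0.6$. □

**Tightness.** Suppose that $K\le2$ at all nodes of positive weight and that $b$ seeds can save all of $L$. By (3), $\Lambda\ge\psi(L,L)$ for $q=2$. Our guarantee then tends to $(1-1/e)e^{-a}>0.39$ as $b\to\infty$ and $\epsilon\to0$. This justifies the example in §I.

Proposition 1 rules out any ratio above $(1-1/e)^2<0.40$, unless NP ⊆ BPP. It does so for large $b$ too, since bounded $b$ can be handled by enumeration. Hence the constant $a<0.481$ in Theorem 2 cannot be replaced by any constant below $-\ln(1-1/e)>0.458$.

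## VI. Trade-off: Budget, Fairness and Reward

With more seeds, both objectives can be nearly optimized by a single set. Let $\kappa$ be a known upper bound on $1+\Delta_C^\infty/L_C$ for all $C$. This ratio is the average number of clauses of an exposed user. By (1), we may take $\kappa=1/\mu$ on weighted-cascade networks.

For $\epsilon,\xi,\delta\in(0,1]$, draw the sample of Lemma 3 with $\delta'=\delta/3$, and put
$$Q=\frac{4(c+1)\kappa}\delta,\qquad k=\Big\lceil\frac{4b}\epsilon\ln\frac{2Q}\zeta\Big\rceil,\qquad J=\Big\lceil\frac{45b\ln n}\epsilon+8\ln\frac6\delta\Big\rceil .$$

**Algorithm 2** Reweight$(\mathcal D,t)$

Set $\rho(u)=1$ for all $u\in U$. Repeat the following steps $J$ times, and report failure if no set is returned.

1. Let $S$ consist of $k$ independent draws from the distribution $\pi\propto\rho$.
2. If $\hat L_C(S)\le((1+\epsilon)t+\zeta)\hat L_C$ for all $C\in\mathcal D$, return $S$.
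3. Choose a violating $C$. For each pair $j\in C$ that $S$ does not protect, find a clause $N_j$ disjoint from $S$. Let $\nu$ be the distribution on these pairs proportional to $\omega_j$, and let $g(u)=\Pr_{j\sim\nu}[u\in N_j]$.
4. If $\sum_u\pi(u)g(u)\le\epsilon/(4b)$, multiply every $\rho(u)$ by $1+g(u)$.

For each of $\mathcal D=\mathcal C$ and $\mathcal D=\{V\}$, try $t=0,\zeta,\dots,1$ and keep the first set returned. The call with $t=1$ always succeeds. Output the union of the two sets.

**Theorem 3.** *On any network in the model of §III, this procedure runs in time polynomial in $n$, $1/\epsilon$, $1/\xi$, $1/\mu$ and $\log(\kappa/\delta)$. It returns a set $S$ of $O\big(b\epsilon^{-1}\log\frac{2c\kappa}{\xi\delta}\big)$ seeds. With probability at least $1-\delta$,*
$$L(S)\le(1+\epsilon)\min_{|O|\le b}L(O)+\xi L,\qquad\min_{C\in\mathcal C}\frac{R_C(S)}{L_C}\ge opt-\epsilon(1-opt)-\xi .$$

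*Proof.* The sum $\sum_{j\in C}\omega_jK_j$ has mean at most $\kappa L_C$. By Lemma 3 and Markov's inequality, with probability at least $1-2\delta/3$ the sample is accurate and
$$\sum_{C\in\mathcal C\cup\{V\}}\frac1{\hat L_C}\sum_{j\in C}\omega_jK_j\le Q. \tag{8}$$
Fix such a sample. Consider a call for which some $O$ with $|O|\le b$ satisfies $\hat L_C(O)\le t\hat L_C$ for all $C\in\mathcal D$. We show that it returns a set with probability at least $1-\delta/6$.

**There are few updates.** In Step 3 we have $\hat L_C(S)>(1+\epsilon)\hat L_C(O)$. So $O$ protects a pair drawn from $\nu$ with probability at least $\epsilon/(1+\epsilon)\ge\epsilon/2$. When it does, it meets $N_j$. Hence $\sum_{o\in O}g(o)\ge\epsilon/2$.

On $[0,1]$ we have $\ln(1+g)\ge g\ln2$. Each update multiplies $\rho(U)$ by at most $1+\epsilon/(4b)$. After $i$ updates, therefore,
$$\frac{i\epsilon\ln2}2\le\sum_{o\in O}\ln\rho(o)\le b\ln\rho(U)\le b\ln n+\frac{i\epsilon}4 .$$
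It follows that $i\le11b\epsilon^{-1}\ln n<J/4$.

**Each iteration returns or updates with probability at least $1/2$.** Given the past, define
$$Y=\sum_{C\in\mathcal D}\frac1{\hat L_C}\sum_{j\in C}\omega_j\sum_{N\text{ clause of }j}e^{k\pi(N)}\,\mathbf 1[S\cap N=\emptyset].$$
A set $N$ is missed with probability at most $e^{-k\pi(N)}$, so $\mathbb EY\le Q$ by (8). Thus $Y\le2Q$ with probability at least $1/2$.

Suppose that this holds and Step 3 is reached. Since $\hat L_C(S)>\zeta\hat L_C$, Jensen's inequality gives
$$\exp\Big(k\sum_u\pi(u)g(u)\Big)=\exp\big(\mathbb E_\nu\,k\pi(N_j)\big)\le\mathbb E_\nu\,e^{k\pi(N_j)}\le\frac Y\zeta\le\frac{2Q}\zeta .$$
By the choice of $k$, the test in Step 4 passes.

A failed call has fewer than $J/4$ updates in $J$ iterations. By comparison with $\mathrm{Bin}(J,1/2)$, this has probability at most $e^{-J/8}\le\delta/6$.

**Conclusion.** On an accurate sample, $\hat L_C(S)/\hat L_C$ is within $2\zeta/(1-\zeta)\le3\zeta$ of $L_C(S)/L_C$ for every $S$. Let
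$$t^*=\min_{|O|\le b}\max_{C\in\mathcal D}L_C(O)/L_C .$$
Some grid value $t\le t^*+4\zeta$ meets the assumption made above. If that call succeeds, or an earlier one does, the set kept satisfies
$$L_C(S)/L_C\le(1+\epsilon)(t^*+4\zeta)+4\zeta\le(1+\epsilon)t^*+\xi\qquad(C\in\mathcal D).$$
For $\mathcal D=\{V\}$ this is the first claim. For $\mathcal D=\mathcal C$ we have $t^*=1-opt$, which gives the second. By monotonicity, the union satisfies both. □

**Corollary 3.** *Let $\mathrm{OPT}$ be the optimum of Problem 1. Suppose that $0<\eta\le1-\alpha$ and $\epsilon+\xi\le\eta\cdot opt$. With probability at least $1-\delta$, the set of Theorem 3, with its larger budget, satisfies every fairness constraint of Problem 1 and has $R(S)\ge(1-\eta)\,\mathrm{OPT}$.*

*Proof.* Every save ratio is at least $(1-\eta)\,opt\ge\alpha\cdot opt$. A maximin-optimal set is feasible for Problem 1, so $\mathrm{OPT}\ge opt\cdot L$. Hence $R(S)\ge\mathrm{OPT}-(\epsilon+\xi)L\ge(1-\eta)\,\mathrm{OPT}$. □

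On weighted-cascade networks with $\mu\ge1/\mathrm{poly}(n)$ and fixed $\epsilon,\xi,\delta$, Theorem 3 uses $O(b\log n)$ seeds. The same guarantee with $\gamma b\ln n$ seeds, even for $\epsilon=1$ and $\xi=\delta=1/4$, would distinguish the two cases of Theorem 1. The optimal budget factor on these networks is therefore $\Theta(\log n)$, unless NP ⊆ BPP.

## VII. Conclusion

For TCIC with zero activation windows and a truth campaign that is never faster than the rumor, we obtained guarantees that include jointly rescued users. Within the budget, the cost of counting them is exponential in the surplus of clauses, with a nearly optimal constant. With extra seeds, the cost is a logarithmic factor in the budget.

The results are theoretical, and we have not optimized the running times. We do not treat positive activation windows, and we have not shown that the factor $1/\epsilon$ in Theorem 3 is necessary.

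## Appendix: Proof of Theorem 1

We use the gap form of set cover hardness [19]. There is $\gamma_0\in(0,1]$ such that, for a system of $N$ sets on $N$ elements and an integer $b\le N$, it is NP-hard to distinguish the existence of a cover by $b$ sets from the absence of a cover by $\gamma_0b\ln N$ sets. The numbers of sets and elements are made equal by padding. We take $N$ large.

**Towers.** A *tower* of width $\lambda\ge4$ and height $h$ has layers $0,\dots,h$ of $\lambda$ nodes each, with all edges from each layer to the next. These edges have probability $1/\lambda$. Let $\varphi(z)=1-e^{-z}$, and write $\varphi^t$ for its $t$-th iterate.

Fix a set containing a fraction $Z_0$ of layer 0, and let $Z_t$ be the fraction of layer $t$ reachable from it by live edges. Given $Z_t$, the number $\lambda Z_{t+1}$ is binomial, with success probability $1-(1-1/\lambda)^{\lambda Z_t}$. This probability is within $1/\lambda$ of $\varphi(Z_t)$. Hence
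$$\mathbb E|Z_{t+1}-\varphi(Z_t)|\le\frac1{2\sqrt\lambda}+\frac1\lambda\le\frac1{\sqrt\lambda}.$$
Since $\varphi$ is 1-Lipschitz on $[0,1]$,
$$\mathbb E|Z_t-\varphi^t(Z_0)|\le t/\sqrt\lambda. \tag{9}$$

The function $1/\varphi(z)-1/z$ has derivative $z^{-2}-(2\sinh(z/2))^{-2}>0$, and it takes values in $[1/2,1]$ on $(0,1]$. So each iteration raises the reciprocal by between $1/2$ and 1, and does not increase the distance between two reciprocals. For $0<z\le z'\le1$ and $t\ge1$, this gives
$$\frac1{1/z+t}\le\varphi^t(z)\le\frac2t,\qquad\varphi^t(z')-\varphi^t(z)\le\frac{\varphi^t(z)\varphi^t(z')}z\le\frac4{zt^2}. \tag{10}$$

**Construction.** Put
$$h_1=N^4,\quad h_2=N^6,\quad\lambda=2N^{30},\quad\ell_1=N(h_1+1)+1,\quad\ell_2=N^6 .$$
Create one rumor seed and one *set node* per set. For each element, create a tower of width $\lambda$ and height $h_1$, called its *filter*.

- Half of the bottom nodes of the filter are *entries*. Each is the end of a private path of $\ell_1$ edges from the rumor seed.
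- The other half are split into $N$ equal bundles. If set $i$ contains the element, every node of bundle $i$ has set node $i$ as its only in-neighbor. Otherwise bundle $i$ has no in-edges.

Join the $N\lambda$ top nodes of the filters to distinct bottom nodes of a *final tower* of width $N\lambda$ and height $h_2$. Use private paths of $\ell_2$ edges, called *connectors*. The top nodes of the final tower have weight 1, and all other nodes have weight 0. Every edge has its weighted-cascade probability. We have $W=N\lambda$ and $n=O(N^{37})$.

**Timing.** With probability $1-O(N^{-9})$, every truth delay is at most $N$, and every connector has more than $\ell_1+h_1$ edges of truth delay at least 2. This follows from a union bound and the Chernoff bound, since $m\in(0,1)$ is fixed. The event is independent of the live edges. Assume that it holds, and let $S$ consist of set nodes.

A truth path from $S$ to a filter node takes time at most $N(h_1+1)<\ell_1$, so it precedes every route there. A truth path from $S$ to layer $t$ of the final tower takes time more than $\ell_1+h_1+\ell_2+t$, so it arrives after every route there. If $S$ reaches an internal node of a connector, it also reaches the filter node at which that connector starts.

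By Lemma 1, a node of weight 1 is therefore infected exactly when it is reachable from a filter top node that is reachable from the entries but not from $S$.

Let $y_e$ be the number of sets in $S$ that contain element $e$, divided by $2N$. In the filter of $e$, the top nodes just described are those reachable from the entries or the selected bundles, minus those reachable from the selected bundles. Apply (9) twice in each filter and once in the final tower. Since $(2h_1+h_2)/\sqrt\lambda=O(N^{-9})$, we get
$$\frac{L(S)}W=\varphi^{h_2}(z_S)+O(N^{-9}),\qquad z_S=\frac1N\sum_e\Big[\varphi^{h_1}\big(\tfrac12+y_e\big)-\varphi^{h_1}(y_e)\Big].$$
Taking $S=\emptyset$ and using (10) gives $L/W\ge N^{-6}/2\ge1/n$.

**Case (i): a cover of size $b$ exists.** Seed its set nodes. Every $y_e$ is at least $1/(2N)$, so $z_S\le8N/h_1^2=8N^{-7}$ by (10). Since $\varphi(z)\le z$, we get $L(S)=O(N^{-7}W)=O(L/N)$.

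**Case (ii): no cover of size $\gamma_0b\ln N$ exists.** Take any set of at most $\gamma_0b\ln N\le N^2$ seeds, and let $S$ be its set nodes. Some $y_e$ is 0, so $z_S\ge1/(N(h_1+2))$. By (10),
$$\frac{R(S)}W\le\varphi^{h_2}(1)-\varphi^{h_2}(z_S)+O(N^{-9})\le\frac{4N(h_1+2)}{h_2^2}+O(N^{-9})=O(N^{-7}).$$

Any other seed can intercept only routes to nodes that it reaches. Apart from the rumor seed and the set nodes, which have no in-edges, every node has outgoing probabilities that sum to at most 1. So each other seed reaches at most one node of weight 1 in expectation. These seeds add at most $N^2=O(N^{-7}W)$ to the reduction. The total reduction is $O(L/N)$.

Finally, $n\le N^{38}$ for large $N$. With $\gamma=\gamma_0/40$ we have $\gamma\ln n\le\gamma_0\ln N$ and $1/N=o(n^{-\gamma})$. This proves Theorem 1. □
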